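# Popularity in the Hospital Residents setting with fewer votes than seats

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider popular matchings in the Hospital Residents (HR) problem with strict preferences. When a hospital casts one vote per seat, popular matchings exist and can be computed efficiently. Nasre and Rawat raised the alternative in which a hospital casts a single vote, for instance lexicographically. We show the following new results. For every $k\ge1$ and every efficiently computable scheme that caps a hospital at $k$ votes, deciding whether a popular matching exists is $\Sigma_2^p$-complete, even when all quotas are at most $k+1$. A popular *lottery* over matchings always exists. However, with lexicographic votes and unrestricted quotas, deciding whether some popular lottery has expected size at least a given value is EXP-complete. Indeed, we prove without any complexity assumption that no polynomial-time algorithm can output even one matching from the support of a popular lottery. Finally, with a single vote and quotas at most $q$, every stable matching has unpopularity factor at most $q$, and no better guarantee is possible.

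## 1 Introduction

Consider a university that assigns students to courses, where both sides have preferences. A proposal to replace one assignment by another is put to a vote. Each student has one vote. How many should an instructor have? One answer is a vote for every seat in the course. Another is that the instructor is one person and votes once. In this paper we show that the two answers lead to problems of very different complexity.

Formally, an instance of the Hospital Residents (HR) problem [9] is a bipartite graph $G=(\mathcal R\cup\mathcal H,E)$ of residents and hospitals, with $n$ vertices. Every vertex ranks its neighbours strictly, and every hospital $h$ has a quota $q(h)\ge1$. A matching $M$ gives each resident $r$ at most one hospital $M(r)$, and each hospital $h$ a set $M(h)$ of at most $q(h)$ residents. An edge $(r,h)\notin M$ *blocks* $M$ if $r$ is unmatched or prefers $h$ to $M(r)$, and $h$ has a vacant seat or prefers $r$ to a member of $M(h)$. A matching is *stable* if no edge blocks it. It is *popular* if it loses no head-to-head election against another matching.

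**Voting with one vote per seat:** When all quotas are one, stable matchings are popular [10]. Nasre and Rawat [18] and Brandl and Kavitha [2] extended this to larger quotas by giving $h$ a total of $q(h)$ votes. Under the scheme of [18], a maximum cardinality popular matching can be found in polynomial time. So can a matching that is popular amongst the maximum cardinality matchings.

**Voting with fewer votes:** Nasre and Rawat also mention schemes in which a hospital votes once, and in particular the lexicographic scheme. They observe that stable matchings can then be unpopular, and leave open whether their techniques apply. When popular matchings may fail to exist, the standard remedy is to randomize. Kavitha, Mestre and Nasre [14] showed that a popular lottery (a popular mixed matching) always exists, and computed one in polynomial time in the one-to-one setting.

We show the following results. They use no classifications, so the lower bounds also apply to the more general model of [18].

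- **Popular lotteries are provably intractable.** With lexicographic votes and unrestricted quotas, it is EXP-complete to decide whether some popular lottery has expected size at least $s$. For some $\varepsilon>0$, no algorithm running in time $O(2^{n^\varepsilon})$ finds a matching in the support of a popular lottery. In some instances every popular lottery uses $2^{n^{\Omega(1)}}$ matchings (Theorem 4).
- **One missing vote suffices for hardness.** Suppose that hospitals are capped at $k$ votes in the sense of Definition 1, and that their votes are computable in polynomial time. With quotas at most $k+1$, deciding whether a popular matching exists is $\Sigma_2^p$-complete. The same holds for popularity amongst maximum cardinality matchings (Theorem 3). For a single vote, quota two is therefore enough.
- **Stable matchings give the best worst-case guarantee.** With a single vote and quotas at most $q$, a stable matching is never outvoted by a factor larger than $q$. No smaller factor can be guaranteed by any choice of matching (Theorem 1).

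We are not aware of an earlier EXP-completeness result for matchings under preferences. It follows from a simulation theorem: the popular lotteries of an HR instance can reproduce those of an election with exponentially many candidates whose voters are described by a circuit (Theorem 5).

**Related Work:** The closest result is due to Csáji, Király and Yokoi [5]. They show that, with lexicographic votes, existence and verification of popular matchings are coNP-hard in the many-to-many setting. Theorem 3 determines the exact complexity of the existence problem, already in the many-to-one setting, and for all capped schemes. Paluch [19] studies lexicographic popularity with one-sided preferences. Heeger and Cseh [12] prove NP-completeness for one-to-one instances with weighted voters. Boehmer and Dierking [1] prove coNP-hardness results for Condorcet winners when voters have utilities over whole matchings. In additively separable and fractional hedonic games, computing a popular lottery is NP-hard [3] and existence of a popular partition is $\Sigma_2^p$-complete [4].

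Popular lotteries are the maximal lotteries of social choice theory [8]. Solving a zero-sum game whose payoffs are given by an arbitrary circuit is known to be EXP-complete [7]. The difficulty here is that the payoffs come from preference lists alone, and that every matching is an admissible strategy. We use the edge labels of [13, 18], McGarvey's pairs of opposed voters [17], and an encoding of Horn rules by linear inequalities in the style of [6].

**Organization:** Section 2 defines the voting schemes and bounds the unpopularity of stable matchings. Section 3 constructs instances in which we can characterize all matchings that tie with a fixed stable matching. Sections 4 and 5 apply this to popular matchings and to popular lotteries. We end with a short discussion.

## 2 Voting schemes and popularity in the HR problem

### 2.1 Popularity

Let $N$ and $M$ be matchings. A resident votes $+1$ if she prefers $N$, $-1$ if she prefers $M$, and $0$ otherwise. Being unmatched is her worst outcome. A hospital $h$ votes $vote_h(N(h),M(h))$. We write $\Delta(N,M)$ for the sum of all votes. Thus $M$ is popular if $\Delta(N,M)\le0$ for all $N$.

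A set $X$ of residents is a *downgrade* of a set $Y$ for $h$ if $|X|\le|Y|$ and $h$ prefers every member of $Y\setminus X$ to every member of $X\setminus Y$. In a downgrade, $|Y\setminus X|$ seats get worse however the residents are paired. With one vote per seat, $h$ would cast that many votes for $Y$.

**Definition 1.** A *$k$-vote scheme* for $h$ is an integer-valued function with $vote_h(X,Y)=-vote_h(Y,X)$ and $|vote_h(X,Y)|\le k$, such that
$$vote_h(X,Y)=-\min\{k,|Y\setminus X|\}\qquad\text{whenever $X$ is a downgrade of $Y$.}$$

Nothing is assumed about the other comparisons, and different hospitals may use different schemes. Truncating the vote of [18] to $[-k,k]$ gives a $k$-vote scheme. In the *lexicographic* scheme, $h$ votes for the set containing its most preferred member of $X\oplus Y$. This is a 1-vote scheme. Under every scheme, adding one resident or exchanging one resident for a better one earns exactly one vote.

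**Illustrative example.** Take hospitals $h_1,\dots,h_5$ of quota two, with any 1-vote schemes. Each hospital is the *home* of two residents, whom it ranks first. For $i<5$ the residents of $h_i$ have the list $h_{i+1},h_i$. Those of $h_5$ list only $h_5$. The matching $M$ that keeps everyone at home is stable.

Move eight residents one step forward and leave the last two unmatched. This gets eight votes, against two residents and five hospitals, so $M$ is not popular.

Now take $N\ne M$. The first hospital that misses a home resident has a vacant seat. That resident is unmatched or sits in the next hospital, which then also misses a home resident. Follow this chain to an unmatched resident and send all its residents home. The hospitals on the chain and the last resident vote for the change, and it wins by two votes. Hence no matching is popular.

### 2.2 Popular lotteries

A *lottery* is a probability distribution over matchings. We extend $\Delta$ to lotteries by taking expectations over independent draws. A lottery $P$ is *popular* if $\Delta(N,P)\le0$ for every matching $N$.

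**Lemma 1.**

1. A popular lottery exists.
2. If $P$ and $Q$ are popular, then $\Delta(N,P)=0$ for every $N$ in the support of $Q$.
3. With lexicographic votes, $P$ is popular if $\Delta(N,P)\le0$ for every inclusion-wise maximal matching $N$. Every matching in the support of a popular lottery is maximal.

*Proof.* As $\Delta$ is antisymmetric, (1) is the minimax theorem. For (2), we have $\Delta(Q,P)=-\Delta(P,Q)\ge0$, while $\Delta(N,P)\le0$ for all $N$.

For (3), let $N'$ arise from $N$ by adding an edge. Every vertex votes according to a total order on its outcomes, and no vertex is worse off in $N'$. Hence $\Delta(N',M)\ge\Delta(N,M)$ for all $M$, strictly for $M=N$. This gives the first claim. If $N$ were in the support of a popular $P$, then (2) would give $\Delta(N',P)>\Delta(N,P)=0$, a contradiction. ∎

Parts (1) and (2) hold for any antisymmetric function on a finite set of candidates.

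### 2.3 The unpopularity of stable matchings

With single votes, $M$ has *unpopularity factor* at most $\rho$ [16] if, for every $N$, the vertices voting for $N$ number at most $\rho$ times those voting for $M$.

**Theorem 1.** Suppose that all hospitals use 1-vote schemes and have quota at most $q$. Then every stable matching has unpopularity factor at most $q$. For every $\rho<q$ there is an instance in which no matching has unpopularity factor at most $\rho$.

*Proof.* Let $M$ be stable and let $N$ be any matching. Group each hospital $h$ having $N(h)\ne M(h)$ with the residents of $N(h)\setminus M(h)$. The groups are disjoint, have at most $q+1$ members, and contain all vertices voting for $N$. If no resident in the group of $h$ prefers $M$, then stability implies that $N(h)$ is a downgrade of $M(h)$. So every group contains a vertex voting for $M$, which proves the bound.

For the second claim, take $L$ hospitals of quota $q$ and $qL$ residents, with complete lists. All residents rank the hospitals in the same order. If a matching leaves someone unmatched, adding an edge gets two votes and meets no opposition. Otherwise, move the residents of the best hospital to the worst, and everyone else one place up. This gets at least $q(L-1)$ votes against at most $q+L$. The ratio tends to $q$. ∎

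## 3 Structural characterization of ties in layered networks

Let $\mathcal S$ be a family of nonempty subsets of a nonempty set $U$. An *exact cover* is a subfamily that partitions $U$. We use the following standard encoding.

**Lemma 2.** Given a Boolean circuit, one can construct in polynomial time a set system whose exact covers correspond bijectively to the accepted inputs. For each wire $w$ it has sets $S_w^0,S_w^1$, and a cover contains $S_w^\sigma$ iff $w$ has value $\sigma$. There are also two elements $e_w^0,e_w^1$, each lying in exactly the sets $S_w^0$ and $S_w^1$.

*Proof.* Regard each gate, and the requirement that the output be 1, as a constraint $\xi$ on at most three wires. Besides the $e_w^\sigma$, take an element $\xi$ for each constraint, and elements $(\xi,w,0),(\xi,w,1)$ for each of its wires. Put
$$S_w^\sigma=\{e_w^0,e_w^1\}\cup\{(\xi,w,\sigma):\xi\text{ involves }w\}.$$
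For each assignment $a$ to the wires of $\xi$ that satisfies $\xi$, add the set $\{\xi\}\cup\{(\xi,w,1-a(w)):\xi\text{ involves }w\}$. An exact cover chooses one set per wire and one per constraint. The remaining elements are covered exactly once iff these choices agree. ∎

**The network:** Fix $k\ge1$ and put $q=k+1$. We are given $(U,\mathcal S)$ and, for each $S\in\mathcal S$, a possibly empty set of new symbols called the *taps* of $S$.

Every resident has a *home* hospital. She may also have *forward* hospitals, which she prefers to her home. Every hospital of the network has quota $q$, uses a $k$-vote scheme, and is the home of $q$ residents, whom it prefers to all others. Orders that we do not specify are arbitrary.

A *block* on a cyclically ordered index set has $q$ consecutive layers, with one hospital per index in each layer. Consider a hospital outside the last layer of its block. Each of its home residents has one forward hospital, in the next layer. For $q-1$ of them it has the same index, and for the remaining one it has the next index. Since $q\ge2$, a block is connected. The network consists of the following.

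- A block $B_U$ on the index set $U$ occupies layers $1,\dots,q$.
- For each $S\in\mathcal S$, a block $B_S$ occupies layers $q+1,\dots,2q$. Its indices are the elements and the taps of $S$. Its hospitals in layer $q+1$ are its *entrances*.
- The $q$ home residents of the layer-$q$ hospital of index $e$ are the *carriers* of $e$. Their forward hospitals are the entrances of index $e$ in all blocks $B_S$ with $e\in S$.
- Each tap has $q$ *outside residents*, whose only forward hospital is the entrance of that tap. Their homes lie outside the network.

Every hospital in layers $2,\dots,2q$ is a forward hospital of exactly $q$ residents.

The network may be part of a larger instance with further edges. We require that its residents rank these edges below their homes, and that its hospitals rank them below their home residents. In a matching $N$, a resident *stays* if she is at home, *advances* if she is at a forward hospital, and *falls* otherwise.

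The network is *idle* if all its residents stay. It *realizes* an exact cover $C$ if the following hold.

- The home and outside residents of $B_U$ and of the blocks $B_S$ with $S\in C$ advance, except that those with homes in layer $2q$ fall.
- The carriers of each element go to the block of the set in $C$ containing it.
- All other residents stay.

Let $F(N)$ be the total vote of the hospitals and residents of the network for $N$ against the idle state. Outside residents are counted, but their homes are not.

**Theorem 2.** For every matching $N$ we have $F(N)\le0$. Equality holds iff the network is idle or realizes an exact cover.

*Proof.* For a hospital $h$, let $o_h$ be the number of its home residents who do not stay, and $a_h\le o_h$ the number who advance. Let $i_h$ be the number of residents who advance to $h$. The quota gives $i_h\le o_h$. As $N(h)$ is a downgrade of the home set, $h$ and its home residents together vote
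$$2a_h-o_h-\min\{k,o_h\}. \tag{1}$$

We redistribute these amounts. For each resident who advances from layer $j$, her home pays $j/q$ to her new hospital. An outside resident who advances pays $1$ herself. She is then left with $-1$ if she falls and with $0$ otherwise. A hospital in layer $j$ is left with the *score*
$$2a_h-o_h-\min\{k,o_h\}+\tfrac{j-1}{q}\,i_h-\tfrac jq\,a_h .$$
Since $1-1/q=k/q$, the score equals
$$-\Big(2-\tfrac jq\Big)(o_h-a_h)\;-\;\tfrac{j-1}{q}\,(o_h-i_h)\;-\;\Big(\min\{k,o_h\}-\tfrac kq\,o_h\Big). \tag{2}$$
None of the three terms is positive, so $F(N)\le0$. Equality holds iff no outside resident falls and

- $(\mathcal I_1)$ $o_h\in\{0,q\}$ for every $h$;
- $(\mathcal I_2)$ $a_h=o_h$ in layers $1,\dots,2q-1$;
- $(\mathcal I_3)$ $i_h=o_h$ in layers $2,\dots,2q$.

These conditions hold when the network is idle or realizes an exact cover.

Conversely, assume that they hold, and call $h$ *open* if $o_h=q$. Let a resident have home $h$ and forward hospital $h'$ in the same block. If $h$ is open, she advances by $(\mathcal I_2)$, so $h'$ is open. If $h'$ is open, then by $(\mathcal I_3)$ all $q$ residents who can advance to it do so, and $h$ is open. Thus in each block either all hospitals are open or none is.

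Fix one carrier of each element. An open block $B_S$ receives the fixed carriers of all elements of $S$. Hence the sets with open blocks are disjoint, and there are none unless $B_U$ is open. If $B_U$ is open, every fixed carrier advances to an open block, so these sets cover $U$. Conditions $(\mathcal I_2)$ and $(\mathcal I_3)$ now give the stated behaviour of all residents. ∎

## 4 Popular matchings with fewer votes than seats

We state the main theorem of this section below.

**Theorem 3.** Fix $k\ge1$ and any polynomial-time computable $k$-vote schemes. For HR instances with all quotas in $\{1,k+1\}$, the following are $\Sigma_2^p$-complete:

1. deciding whether a popular matching exists;
2. deciding whether some maximum cardinality matching is popular amongst the maximum cardinality matchings.

Deciding whether a given stable matching is popular is coNP-complete.

Membership is immediate from the definitions. For hardness, we are given a circuit $\Phi$ with two groups of inputs, the first of which we call *existential*. It is $\Sigma_2^p$-complete to decide whether some assignment $\alpha$ to the existential inputs has no accepted extension [20]. Our instance depends on $\Phi$ and $k$, but not on the schemes.

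**The instance $G_\Phi$:** Apply Lemma 2 to $\Phi$ and build the network without taps. Then make three changes.

*The trigger.* Add a hospital $h_0$ of quota $q$ as layer 0. It has $q$ home residents, whom it ranks first. They all have the same forward hospital, chosen in layer 1.

*The switches.* Let $x$ be an existential input. For $\sigma\in\{0,1\}$, choose a carrier $c^\sigma$ of $e_x^\sigma$, and let $f^\sigma$ be the entrance of index $e_x^\sigma$ in the block of $S_x^\sigma$. Delete the edge $(c^\sigma,f^\sigma)$. Add residents $p^0,p^1$ and hospitals $g^0,g^1$ of quota one, with the lists
$$\begin{array}{ll} p^0:\ f^0,\ g^0,\ g^1 \qquad\qquad & g^0:\ p^1,\ c^0,\ p^0\\ p^1:\ g^1,\ f^1,\ g^0 & g^1:\ p^0,\ p^1,\ c^1.\end{array}$$
The carrier $c^0$ ranks $g^0$ below her home, and $c^1$ ranks $g^1$ above her home. The hospital $f^\sigma$ ranks $p^\sigma$ last.

*The back edges.* Join every resident whose home is in layer $2q$ to every hospital in layers 0 and 1. Both sides rank these edges last.

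For an assignment $\alpha$, let the home of $p^\sigma$ in the switch of $x$ be $g^\sigma$ if $\alpha(x)=0$, and $g^{1-\sigma}$ if $\alpha(x)=1$. Let $M_\alpha$ keep everyone at home. It is *perfect*: it matches all residents and fills all seats.

Label each edge $(r,h)\notin M_\alpha$ with two signs. The first is $+$ if $r$ prefers $h$ to her home. The second is $+$ if $h$ prefers $r$ to its home residents. Forward edges are labeled $(+,-)$ and back edges $(-,-)$. The switch edges are labeled as follows.

| Edge | $\alpha(x)=0$ | $\alpha(x)=1$ |
|---|---|---|
| $(c^0,g^0)$ | $(-,+)$ | $(-,-)$ |
| $(c^1,g^1)$ and $(p^0,f^0)$ | $(+,-)$ | $(+,-)$ |
| $(p^1,f^1)$ | $(-,-)$ | $(+,-)$ |
| the two edges $(p^\sigma,g^{\sigma'})\notin M_\alpha$ | $(-,+)$ | $(+,-)$ |

No edge is labeled $(+,+)$, so $M_\alpha$ is stable. Lemma 3 shows that only the matchings $M_\alpha$ can be popular, and Lemma 4 determines which of them are.

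**Lemma 3.** If $N$ is not one of the matchings $M_\alpha$, then $\Delta(N',N)>0$ for some matching $N'$ with $|N'|\ge|N|$.

*Proof.* Fix any $\alpha$. For each resident with $N(r)\ne M_\alpha(r)$, draw an arc from her home to $N(r)$, or to a new node $\bot$ if she is unmatched. The out-degree of a hospital exceeds its in-degree by its number of vacant seats in $N$.

If $N$ is not perfect, flow decomposition gives a simple path from a hospital with a vacant seat to $\bot$.

If $N$ is perfect, the arcs decompose into simple cycles. Place the switches between layers $q$ and $q+1$. Every arc then points strictly forward, except for back edges and arcs inside a switch. If no back edge occurred, all cycles would lie inside switches and $N$ would equal some $M_\beta$. So some simple cycle contains a back edge.

Obtain $N'$ by sending home the residents of this path or cycle. Consider an arc of it that ends at a hospital $h$, and let $r$ be its resident. The hospital $h$ exchanges $r$ for one home resident and undergoes no other change. So the votes of $r$ and $h$ for $N'$ are the negatives of the signs on $(r,h)$. They sum to at least 0, and to 2 on a back edge. On a path, the first hospital fills a seat and the last resident becomes matched, which adds 2. Thus $\Delta(N',N)\ge2$. ∎

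**Lemma 4.** If $\alpha$ has no accepted extension, then $M_\alpha$ is popular. Otherwise some perfect matching $N$ has $\Delta(N,M_\alpha)=1$.

*Proof.* Let $N$ be any matching. In this proof a resident *advances* if her edge in $N$ is labeled $(+,-)$ or $(-,+)$. The second label occurs only at hospitals of quota one, where both labels contribute the same total. Hence $\Delta(N,M_\alpha)$ is the sum of (1) over all hospitals.

Redistribute as in Theorem 2, with a switch hospital paying 1 when its home resident advances. In layers $1,\dots,2q$ the scores are still given by (2). A switch hospital has score $-(o_h-a_h)-(o_h-i_h)\le0$. The trigger pays nothing. Its score is 1 if all its home residents advance, and at most 0 otherwise. Since $\Delta$ is an integer, $\Delta(N,M_\alpha)>0$ iff the trigger has score 1 and all other scores are 0.

Suppose that this happens. The residents of the trigger open a hospital in layer 1. Every element has a carrier whose list was not changed, because $q\ge2$. Fixing these carriers in the proof of Theorem 2 shows that the sets with open blocks form an exact cover $C$. We claim that $C$ agrees with $\alpha$ on every existential input $x$.

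- Let $S_x^1\in C$. By $(\mathcal I_3)$, the resident $p^1$ advances to $f^1$. The table gives $\alpha(x)=1$.
- Let $S_x^0\in C$. By $(\mathcal I_3)$, both $p^0$ and $c^1$ advance to the block of $S_x^0$. Each of $g^0,g^1$ has score 0, so it holds its home resident or an advancing resident. Only $p^1$ and $c^0$ are available. Thus $c^0$ advances to $g^0$, and the table gives $\alpha(x)=0$.

So $C$ describes an accepted extension of $\alpha$. This proves the first statement.

Now let $C$ be the cover of an accepted extension, and move the residents so as to realize $C$, with the following change. In the switch of $x$, with $\sigma=\alpha(x)$, use the edges $(c^\sigma,g^\sigma)$, $(p^\sigma,f^\sigma)$ and $(p^{1-\sigma},g^{1-\sigma})$. Let the residents of the trigger advance. The $q|U|$ residents who fall from layer $2q$ use back edges to fill the $q|U|$ vacant seats in layers 0 and 1. This matching is perfect. The trigger has score 1 and every other score is 0. ∎

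*Proof of Theorem 3.* If some $\alpha$ has no accepted extension, then $M_\alpha$ is popular and has maximum cardinality. Otherwise, by Lemmas 3 and 4, every matching loses to one that is at least as large. This proves (1) and (2). When there are no existential inputs, the single matching $M_\alpha$ is stable, and it is popular iff $\Phi$ is unsatisfiable. ∎

## 5 Popular lotteries with lexicographic votes

In this section all hospitals vote lexicographically.

**Theorem 4.** Consider HR instances with lexicographic votes and unrestricted quotas.

1. Given an instance and an integer $s$, it is EXP-complete to decide whether some popular lottery has expected size at least $s$. This holds even if all matchings in the supports of all popular lotteries are promised to have the same size.
2. For some $\varepsilon>0$, no algorithm running in time $O(2^{n^\varepsilon})$ always outputs a matching in the support of a popular lottery.
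3. There is an infinite family of instances in which every popular lottery has support of size $2^{n^{\Omega(1)}}$.

We break the proof into two parts. Section 5.1 simulates an election on exact covers by an HR instance. Section 5.2 constructs a hard election.

### 5.1 Simulating an election

A *cover election* consists of a set system that has an exact cover, together with lists $L_1,\dots,L_m$ of its sets. A set may be repeated in a list. We require every exact cover to contain at least one entry of every list.

The candidates are the exact covers. To compare two covers, voter $i$ finds the first entry of $L_i$ that lies in exactly one of them, and prefers the cover that *avoids* it. If there is no such entry, the voter abstains. Let $\gamma(C,C')$ be the net vote for $C$ against $C'$. A lottery $\mu$ over covers is popular if $\gamma(C,\mu)\le0$ for all $C$. Let $\tau(C)$ count the entries of all lists that lie in $C$, with multiplicity.

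**Theorem 5.** Given a cover election, one can construct in polynomial time an HR instance $G$ and an integer $s_0$ with the following properties. Every matching $N$ in the support of a popular lottery of $G$ encodes an exact cover $C(N)$, and $|N|=s_0-2\tau(C(N))$. The map $N\mapsto C(N)$ takes the popular lotteries of $G$ onto the popular lotteries of the election.

The construction uses a device that scales down the vote of a hospital. A *reader* is a hospital whose quota equals the length of its list. In a maximal matching all its neighbours are matched.

A *die with $D$ faces* at a reader $K$ consists of residents $r_1,\dots,r_D$ and a hospital $K'$ of quota $D-1$. Each $r_l$ has the list $K',K$. The list of $K'$ is $r_1,\dots,r_D$, and the list of $K$ begins in the same way. The die *shows face $l$* if $r_l$ is at $K$ and the others are at $K'$. The *load* of $K$ is the set of its assigned residents who are not part of the die.

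**Lemma 5.** Suppose that in a lottery $P$ the die shows a uniformly random face, independent of the load $Y$ of $K$. Let $N$ be a maximal matching in which $K$ has load $X$. Then the expected total vote of $K,K',r_1,\dots,r_D$ for $N$ against $P$ is at most $\frac1D\,\mathbb E[vote_K(X,Y)]$.

*Proof.* Let $J$ be the set of indices of the die residents at $K$ in $N$. All other die residents are at $K'$, so $J\ne\emptyset$. Compare $N$ with face $l$. The die residents vote $1-|J|$ in total. If $J\ne\{l\}$, the resident with the least index in $J\oplus\{l\}$ decides the votes of both $K$ and $K'$, and these votes cancel. If $J=\{l\}$, then $K'$ abstains and $K$ votes $vote_K(X,Y)$. So the stated bound is attained when $|J|=1$. When $|J|\ge2$, the total is at most $-1$, which does not exceed the bound. ∎

**The instance $G$:** Add two new elements to $U$, and add the set $S^*$ consisting of these two to $\mathcal S$. It belongs to every exact cover. Give each set one tap for each of its occurrences in the lists. Build the network with $k=1$ and $q=2$, letting the two carriers of each element rank their forward hospitals in opposite orders.

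Let $n_0$ be the number of vertices of this network, including the outside residents. Put
$$W=2(n_0+1),\qquad D=2m(W+1)+1,\qquad D'=8(W+1).$$
The instance has $W$ disjoint copies of the network and the following readers.

- For each copy $b$ and list $L_i$ there is a reader $K_{b,i}$, with a die of $D$ faces. It is the home of the outside residents of copy $b$ whose taps come from $L_i$. It ranks them in the order of $L_i$.
- There are four readers called *selectors*, each with a die of $D'$ faces. In every copy, the last layer of the block of $S^*$ is home to four residents. Join one of them to each selector, which she ranks below her home. A selector thus ranks the $W$ copies. For the four rankings take two orders and their reverses, chosen so that the four first entries are distinct.

The instance has polynomial size. Write $\kappa=m/D$ and $\eta=4/D'$. Then $\kappa=\eta(1-1/D)$ and $D>W$, so
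$$\eta\,(1-1/W)<\kappa<\eta,\qquad W\kappa+\eta<\tfrac12. \tag{3}$$

In a maximal matching, call a copy *active* if it realizes an exact cover. Its four residents who fall from the block of $S^*$ are then at the selectors. Call a copy *regular* if it is idle or active. A maximal matching $N$ is *proper* if one copy is active and all others are idle. In that case $C(N)$ denotes the realized cover.

**Lemma 6.** The vertices of a copy cast a total vote of zero between any two of its regular states.

*Proof.* If one of the states is idle, this is Theorem 2. Consider states realizing $C$ and $C'$. A vertex other than a carrier has at most two outcomes in regular states, one of them being its idle outcome. Its vote for $C$ against $C'$ therefore equals its vote for $C$ against the idle state minus its vote for $C'$ against the idle state.

The same identity holds for the two carriers of an element taken together. Their votes between $C$ and $C'$ cancel, and both prefer either cover to the idle state. Summing and using Theorem 2 gives zero. ∎

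Given a lottery $\mu$ over covers, define a lottery $P_\mu$ over proper matchings as follows. Choose a copy uniformly, let it realize a cover drawn from $\mu$, and let every die show a uniform face. All choices are independent.

**Lemma 7.** Let $N$ be a maximal matching.

1. If $N$ is proper, then $\Delta(N,P_\mu)\le\gamma(C(N),\mu)/(WD)$ for every $\mu$.
2. If $N$ is not proper and $\mu$ is popular, then $\Delta(N,P_\mu)<0$.

*Proof.* By Lemma 6, a copy that is regular in $N$ contributes 0 to $\Delta(N,P_\mu)$. Consider a copy that is not regular. By Theorem 2 its vote against the idle state is a negative integer. In $P_\mu$ it is idle with probability $1-1/W$. So it contributes at most
$$-(1-1/W)+n_0/W=-\tfrac12 .$$
By Lemma 5 and (3), all readers and dice together contribute at most $W\kappa+\eta<\frac12$. Thus $\Delta(N,P_\mu)<0$ unless all copies are regular.

Assume now that all copies are regular. Let $A$ be the set of active copies, and let copy $b\in A$ realize $C_b$. We compute the votes of the readers on their loads.

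The reader $K_{b,i}$ prefers its idle load to every active load, since every cover contains an entry of $L_i$. It compares two active loads exactly as voter $i$ compares the covers. Summed over $i$, the expected votes on the loads are therefore
$$\frac mW\quad\text{if }b\notin A,\qquad\qquad -m+\frac mW+\frac{\gamma(C_b,\mu)}{W}\quad\text{if }b\in A.$$
Let $\Lambda$ be the sum of the expected votes of the selectors on their loads. Lemma 5 gives
$$\Delta(N,P_\mu)\le \kappa\,(1-|A|)+\frac\eta4\,\Lambda+\frac1{WD}\sum_{b\in A}\gamma(C_b,\mu).$$

If $|A|=1$, selectors with reverse orders cancel, so $\Lambda=0$. This proves (1). For (2), the last sum is at most 0, and (3) settles the remaining cases.

- If $|A|=0$, then $\Lambda=-4$ and the bound is $\kappa-\eta<0$.
- If $|A|=2$, at least two selectors do not have their first copy in $A$. Each of them votes $-1$ with probability at least $1/W$. So $\Lambda\le4-4/W$, and the bound is at most $-\kappa+\eta(1-1/W)<0$.
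- If $|A|\ge3$, then $\Lambda\le4$ and the bound is at most $-2\kappa+\eta<0$. ∎

*Proof of Theorem 5.* Let $\mu$ be any popular lottery of the election; one exists by Lemma 1(1). By Lemmas 7 and 1(3), $P_\mu$ is popular in $G$, and its image is $\mu$.

Let $Q$ be any popular lottery of $G$. By Lemma 1, every $N$ in its support is maximal and has $\Delta(N,P_\mu)=0$. By Lemma 7(2), $N$ is proper. Let $\nu$ be the image of $Q$. For a cover $C$, apply Lemma 7(1) to the point mass at $C$:
$$0\le\Delta(Q,P_C)\le\gamma(\nu,C)/(WD).$$
Hence $\gamma(C,\nu)\le0$ for all $C$, and $\nu$ is popular.

Finally, in a proper matching $N$ exactly $2(|U|+\tau(C(N)))$ residents fall. Four of them are at selectors, and the others are the only unmatched residents. So we may take $s_0=|\mathcal R|+4-2|U|$. ∎

### 5.2 A hard election

Fix a language in EXP, a deterministic one-tape machine deciding it, and an input $x$. Write the computation as a table with rows and columns $0,\dots,T$, where $T=2^{\mathrm{poly}(|x|)}\ge 2^{|x|}$. Row 0 and the two outer columns are known in advance. Every other cell is a fixed function of the three cells above it.

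An *atom* $v$ asserts that a given cell, in row $t(v)$, holds a given symbol. The true atoms about the known cells are the *facts*. The transition function gives *rules* $u_1\wedge u_2\wedge u_3\to v$ with $t(u_i)=t(v)-1$. The true atoms are exactly those derivable from the facts. We may assume that $x$ is accepted iff a designated atom $\omega$ is true.

Take a variable $z_v$ for each atom and one more variable $z_*$. Consider the following linear *forms*:
$$\begin{array}{ll} z_v-z_* & \text{for each fact } v,\\ z_v+2z_*-z_{u_1}-z_{u_2}-z_{u_3}\qquad & \text{for each rule},\\ 2z_*-z_v & \text{for each atom } v,\\ z_*-2z_\omega . \end{array}$$

**Lemma 8.**

1. If $z$ is a probability vector at which all forms are nonnegative, then $z_v\ge z_*>0$ for every true atom $v$.
2. If $x$ is rejected, then some probability vector makes all forms positive.
3. If $x$ is accepted, then some convex combination of the forms has all coefficients negative.

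*Proof.* (1) If $z_*=0$, the forms of the third kind give $z=0$, which is impossible. The forms of the first two kinds give $z_v\ge z_*$ for true atoms, by induction on the row.

(2) Choose $\theta>0$ with $\theta4^T<\frac12$. Put $z_*=1$. Put $z_v=1+\theta4^{t(v)}$ for true atoms and $z_v=\theta4^{t(v)}$ for false ones. The form of a rule is at least $\theta(4^{t(v)}-3\cdot4^{t(v)-1})>0$. The forms of the first and third kinds are clearly positive, and the last is positive because $\omega$ is false. Now normalize.

(3) By (1) and the last form, every probability vector makes some form negative. By compactness, $\max_z\min_f f(z)<0$. The claim follows from the minimax theorem. ∎

**The election:** The candidates are the variables and the forms. Give them distinct nonzero names of $\ell=\mathrm{poly}(|x|)$ bits, by writing down their kind, cell and symbols. Each form can be written with three positive and three negative *slots*, where a slot is empty or holds one variable with coefficient $\pm1$. Names can be recognized, and slots computed, in polynomial time.

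For each slot $j\in\{1,\dots,6\}$ and candidate $y$, define two numbers.

- The number $key_j(y)$ is the name of $y$ if $y$ is a variable. If $y$ is a form, it is the name of the variable in slot $j$, or 0 if that slot is empty.
- The bit $\beta_j(y)$ is 1 if $y$ is a variable and slot $j$ is positive, or if $y$ is a form and slot $j$ is negative. Otherwise it is 0.

Slot $j$ has two voters, with the utilities
$$2\,key_j(y)+\beta_j(y)\qquad\text{and}\qquad 2\,(2^\ell-1-key_j(y))+\beta_j(y).$$
Their votes for $y$ against $y'$ cancel if the keys differ, and sum to $2(\beta_j(y)-\beta_j(y'))$ otherwise. Hence two variables tie, and two forms tie. The net vote for a variable against a form is twice its coefficient in that form.

If $x$ is rejected, Lemma 8(2) gives a lottery on variables that ties with every variable and strictly beats every form. It is popular, so by Lemma 1(2) *every* popular lottery is supported on variables. If $x$ is accepted, Lemma 8(3) shows in the same way that every popular lottery is supported on forms.

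We now express this as a cover election. Take a circuit of polynomial size that accepts exactly the names of candidates. Let its wires carry the $\ell+1$ bits of each of the twelve utilities, and let a wire $w_0$ be 1 exactly for forms. Apply Lemma 2.

The list of a voter consists of the pairs $S_w^0,S_w^1$, where $w$ runs through the bits of its utility from the most significant one. With this list the voter prefers the larger utility. Append $S_{w_0}^1$ to the first list. This changes no vote, since a variable and a form never have equal utility. Now $\tau$ equals $12(\ell+1)$ for every variable and $12(\ell+1)+1$ for every form.

*Proof of Theorem 4.* The problem in (1) is a linear program with one variable per matching, so it lies in EXP. For hardness, apply Theorem 5 to the election above and put $s=s_0-24(\ell+1)$. Every matching in the support of every popular lottery has size $s$ if $x$ is rejected, and size $s-2$ if $x$ is accepted. Since EXP is closed under complement, (1) follows.

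For (2), the time hierarchy theorem [11] gives a language in EXP that cannot be decided in time $O(2^{|x|})$. Our reduction for this language has $n\le|x|^d$ for some constant $d$ and all large $|x|$. The size of one matching in the support decides $x$. So any $\varepsilon<1/d$ has the stated property.

For (3), use a machine that rejects every input. The image of a popular lottery is a probability vector on the variables at which all forms are nonnegative. By Lemma 8(1), its support contains $z_v$ for every true atom $v$. There are more than $2^{|x|}$ true atoms, while $n$ is polynomial in $|x|$. ∎

**Discussion:** By Theorem 3, the algorithms of [18] cannot be extended to $k$-vote schemes with quotas above $k$ unless P = NP. Theorem 4 shows, with no assumption, that exact lotteries do not restore tractability for the lexicographic scheme. It uses quotas that grow with the input, and it concerns exact popularity. If a lottery is allowed to lose by an expected margin of $\delta>0$, then sampling [15] gives one whose support is polynomial in $n$ and $1/\delta$. We leave open the precise complexity of finding such approximate lotteries. We also leave open the complexity of popular lotteries for bounded quotas, and for other single-vote schemes.

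## References

1. N. Boehmer and J. Dierking. Single-Winner Voting on Matchings. arXiv:2601.19653, 2026.
2. F. Brandl and T. Kavitha. Popular Matchings with Multiple Partners. arXiv:1609.07531, 2016.
3. F. Brandt and M. Bullinger. Finding and Recognizing Popular Coalition Structures. *Journal of Artificial Intelligence Research*, 74, 2022.
4. M. Bullinger and M. Gilboa. Settling the Complexity of Popularity in Additively Separable and Fractional Hedonic Games. In *Proceedings of IJCAI*, 2025.
5. G. Csáji, T. Király, and Y. Yokoi. Solving the Maximum Popular Matching Problem with Matroid Constraints. arXiv:2209.02195, 2022.
6. D. Dobkin, R. J. Lipton, and S. Reiss. Linear Programming Is Log-Space Hard for P. *Information Processing Letters*, 8, 1979.
7. J. Feigenbaum, D. Koller, and P. Shor. A Game-Theoretic Classification of Interactive Complexity Classes. In *Proceedings of the Structure in Complexity Theory Conference*, 1995.
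8. P. C. Fishburn. Probabilistic Social Choice Based on Simple Voting Comparisons. *Review of Economic Studies*, 51, 1984.
9. D. Gale and L. Shapley. College Admissions and the Stability of Marriage. *American Mathematical Monthly*, 69, 1962.
10. P. Gärdenfors. Match Making: Assignments Based on Bilateral Preferences. *Behavioral Science*, 20, 1975.
11. J. Hartmanis and R. E. Stearns. On the Computational Complexity of Algorithms. *Transactions of the American Mathematical Society*, 117, 1965.
12. K. Heeger and Á. Cseh. Popular Matchings with Weighted Voters. arXiv:2110.05901, 2021.
13. C.-C. Huang and T. Kavitha. Popular Matchings in the Stable Marriage Problem. In *Proceedings of ICALP*, 2011.
14. T. Kavitha, J. Mestre, and M. Nasre. Popular Mixed Matchings. *Theoretical Computer Science*, 412, 2011.
15. R. J. Lipton and N. E. Young. Simple Strategies for Large Zero-Sum Games with Applications to Complexity Theory. In *Proceedings of STOC*, 1994.
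16. R. M. McCutchen. The Least-Unpopularity-Factor and Least-Unpopularity-Margin Criteria for Matching Problems with One-Sided Preferences. In *Proceedings of LATIN*, 2008.
17. D. C. McGarvey. A Theorem on the Construction of Voting Paradoxes. *Econometrica*, 21, 1953.
18. M. Nasre and A. Rawat. Popularity in the Generalized Hospital Residents Setting. arXiv:1609.07650, 2016.
19. K. Paluch. Popular and Clan-Popular b-Matchings. *Theoretical Computer Science*, 544, 2014.
20. L. J. Stockmeyer. The Polynomial-Time Hierarchy. *Theoretical Computer Science*, 3, 1976.
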